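# The Size of the Noise Alphabet in Log-Likelihood Compression with Perfect Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect perception can be obtained by passing a source through a noise channel and compressing the output under log-likelihood loss. For finite sources under squared error, some noise channel makes this scheme optimal. We ask how many outputs that channel needs. For $n$ source symbols on the line, $n$ outputs suffice. In $\mathbb R^m$ at low distortion, the worst-case number of outputs per source symbol is $2^{m/2}$ up to factors polynomial in $m$, which is half a bit per dimension. With no bound on the dimension, the worst case for large $n$ and sufficiently small distortion lies between $n^{1.218}$ and $O(n^{3/2}\log n)$. These results are also bounds on the completely positive rank of Gaussian kernel matrices.

## I. Introduction

Let $X\sim P_X$ take $n$ values in $\mathbb R^m$, and let $P_{Z|X}$ be a noise channel. Compress $Z$ under the log-likelihood loss $-\log P_{Z|X}(z|y)$ at distortion $H(Z|X)$, using the optimal test channel $P_{X|Z}$. The source and its reconstruction $Y$ then have the joint distribution

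$$W(x,y)=\sum_{z\in\mathcal Z}P_Z(z)\,P_{X|Z}(x|z)\,P_{X|Z}(y|z).\tag{1}$$

In particular, $Y\sim P_X$. Yadav, Song, Shkel and Özgür [1, Theorem 4] proved that, under squared error, some noise channel makes (1) attain the rate–distortion function with perfect perception, $R(D,0)$. We study the least size $N(D)$ of its output alphabet $\mathcal Z$.

This is the cardinality question for the auxiliary variable in [1]. It asks how many latent symbols, each with its own generative distribution $P_{X|Z}(\cdot|z)$, an optimal scheme must contain. Since (1) constrains a whole joint distribution, the usual support argument gives only a bound of order $n^2$. On the other hand, $n$ outputs suffice for scalar sources and for Hamming distortion.

The answer depends on the geometry of the alphabet. At low distortion, each symbol must be linked to all of its neighbors within a distance $r$, while one output can serve only a set of diameter about $\sqrt2\,r$. The corresponding volumes differ by the factor $2^{m/2}$. We show that this factor governs the worst case.

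### A. Related work

The rate–distortion–perception function is due to Blau and Michaeli [2], who also used posterior sampling to bound it. The link with completely positive (CP) matrices was made in [1], which does not bound $|\mathcal Z|$ beyond an explicit factorization for Hamming distortion.

The quantity $N(D)$ is a cp-rank [3]. For $n\ge6$, every CP matrix of order $n$ has cp-rank at most $\binom{n+1}2-4$ [4], and the maximum is asymptotic to $n^2/2$ [5]. Sufficient conditions for the cp-rank to equal the rank appear in [6]. Our lower bounds pass to the tropical analogue of the cp-rank, studied by Cartwright and Chan [7]. They showed that its largest finite value is $\max\{n,\lfloor n^2/4\rfloor\}$. We know of no earlier subquadratic upper bound or superlinear lower bound for Gaussian kernel matrices of general point sets.

Several tools come from elsewhere. Our factorizations extend the edge-by-edge factorization of diagonally dominant matrices [8] to star-shaped factors, which also appear in the tropical setting of [7]. We group neighbors into cones as Yao did [9], and we count as in the Kővári–Sós–Turán theorem [10]. Our random alphabets follow the sampling idea of Feige, Langberg and Schechtman [11], and we analyze them by the method of Kleitman and Winston [12].

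### B. Contributions and Organization

Section III identifies $N(D)$ with a cp-rank and collects cases where $N(D)=n$. Section IV gives a bound linear in $n$ when the dimension is fixed and the symbols are separated at the scale of the noise. It also determines the exponential growth of the constant at low distortion. Section V gives dimension-free bounds at small distortion and shows that superlinear growth persists under a polynomially small optimality gap. All proofs are in the Appendix.

## II. Notations and Background

The alphabet $\mathcal X\subset\mathbb R^m$ has $n\ge2$ points and minimum distance $\delta$, and $P_X$ has full support. The distortion is $d(x,y)=\|x-y\|^2$, and $D_{\max}=\mathbb E[d(X,X')]$ for an independent copy $X'$ of $X$. A *coupling* is a joint distribution whose two marginals are $P_X$. We write $v_m$ for the volume of the unit ball. Logarithms are natural unless a base is shown.

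**Definition 1** (Noise alphabet size). Let $R(D,0)$ be the minimum of $I(X;Y)$ over couplings with $\mathbb E[d(X,Y)]\le D$. For $0<D<D_{\max}$, $N(D)$ is the least $|\mathcal Z|$ for which a coupling of the form (1) attains this minimum.

As in [1], optimality refers to the end-to-end coupling of $X$ and $Y$.

**Definition 2** (cp-rank). A matrix $A$ is CP if $A=\sum_{k=1}^Nf_kf_k^\top$ for entrywise nonnegative vectors $f_k$. The least such $N$ is $\operatorname{cpr}(A)$.

The cp-rank is subadditive and is unchanged by $A\mapsto\Phi A\Phi$ for a positive diagonal matrix $\Phi$. By Carathéodory's theorem, it is at most the number of nonzero entries of $A$. The *Gaussian kernel matrix* of $\mathcal X$ is

$$V_\lambda(x,y)=e^{-\lambda\|x-y\|^2},\qquad x,y\in\mathcal X .$$

For $\lambda>0$ it is positive definite, and it is CP [1].

## III. Properties of $N(D)$

We start with a reduction and two simple cases, which follow from known facts.

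**Theorem 1.** *There is a decreasing bijection $D\mapsto\lambda(D)$ from $(0,D_{\max})$ onto $(0,\infty)$ such that*

$$N(D)=\operatorname{cpr}(V_{\lambda(D)})\ge n .$$

*Moreover, $N(D)=n$ in each of the following cases.*

*(i) $\mathcal X$ is a Cartesian product of subsets of $\mathbb R$. This includes $m=1$.*

*(ii) $2\lambda(D)\operatorname{diam}(\mathcal X)^2\le1/n$.*

*Proof.* See Appendix A.

We call $\lambda(D)$ the *slope*, since $-\lambda(D)$ is the slope of a supporting line of $R(\cdot,0)$ at $D$. For a given alphabet, $P_X$ affects $N(D)$ only through the slope. Small distortion means large slope.

**Example 1** (Hamming distortion). This is squared error on a regular simplex. Here $V_\lambda=(1-a)I+aJ$, where $a=e^{-\lambda}$ and $J$ is the all-ones matrix. Its square root is $\sqrt{1-a}\,I+bJ$ for some $b\geq0$. Hence $N(D)=n$, one less than in the factorization of [1].

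## IV. Connection to the Dimension of the Source

The quantity $\lambda\delta^2$ compares the spacing of the symbols with the scale of the noise. A lower bound on it gives a linear bound on $N(D)$.

**Theorem 2.** *Let $m\ge2$.*

*(i) For each $s>0$ there is a constant $C(m,s)$ such that $N(D)\le C(m,s)\,n$ whenever $\lambda(D)\delta^2\ge s$.*

*(ii) There is an absolute constant $C$ such that, whenever $\lambda(D)\delta^2\ge20m^2$,*

$$N(D)\le C\,m^{3/2}(\log m)\,2^{m/2}\,n .$$

*Proof.* See Appendix B.

Neither condition involves $n$ or the diameter of $\mathcal X$. The next theorem shows that the exponential factor in (ii) is necessary.

**Theorem 3.** *Fix $m$ and let $n=q^m$. Form $\mathcal X$ by moving each point of the grid $\{1,\dots,q\}^m$ a distance less than $1/4$. For Lebesgue-almost every such perturbation, every $P_X$ and all sufficiently small $D$,*

$$N(D)\ge\big(2^{m/2-1}-o(1)\big)\,n ,$$

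*where $o(1)$ depends only on $m$ and $q$ and tends to zero as $q\to\infty$.*

*Proof.* See Appendix C.

By Theorem 1, the unperturbed grid needs only $n$ outputs at every distortion. Arbitrarily small perturbations destroy this property when $m\ge3$ and $q$ is large. Theorems 2 and 3 together give our main result.

**Corollary 1** (Half a bit per dimension). *For $m\ge2$, let $\kappa_m$ be the supremum of $N(D)/n$ over all finite sources in $\mathbb R^m$ and all $D$ with $\lambda(D)\delta^2\ge20m^2$. Then*

$$\log_2\kappa_m=\frac m2+O(\log m).$$

**Example 2** (Honeycomb). More than $n$ outputs can be needed in the plane. Let $\mathcal X$ be the vertex set of a large hexagonal patch of the honeycomb with unit edges. It has $(3/2-o(1))n$ edges, and every set of diameter less than $\sqrt3$ has at most two points. Lemma 2(a) of Appendix C gives $N(D)\ge(3/2-o(1))n$ whenever $\lambda(D)>2\log(4n^2)$.

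**Remark 1.** We do not know whether $C(m,s)$ can be chosen independent of $s$. Thus a linear bound that is uniform over all alphabets in $\mathbb R^m$ and all distortions remains open.

## V. Connection to General Distortion Measures

Theorem 4 of [1] applies to every $d$ whose entrywise exponential $e^{-\lambda d}$ is CP for all $\lambda>0$. By Schoenberg's theorem [13], a finite-valued $d$ with this property has the form

$$d(x,y)=\|\varphi(x)-\varphi(y)\|^2+\tfrac12\big(d(x,x)+d(y,y)\big)$$

for a map $\varphi$ into a Euclidean space. The last term only rescales $e^{-\lambda d}$ diagonally, and repeated rows and columns do not change the cp-rank. Squared error with no bound on the dimension is therefore the general case.

**Theorem 4.**

*(i) For every source on $n$ points, in any dimension, and all sufficiently small $D$,*

$$N(D)\le2n^{3/2}\log n+n+1 .$$

*(ii) For every large $n$ there is an $n$-point alphabet in dimension $O(\log n)$ such that, for every $P_X$ and all sufficiently small $D$,*

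$$N(D)\ge n^{1.218}.$$

*Proof.* See Appendix D.

No linear cardinality bound therefore holds for the auxiliary variable of [1]. At small distortion, however, the quadratic growth of general CP matrices does not occur. We have not determined the exact exponent.

Theorem 4(ii) concerns exact optimality and does not say how small $D$ must be. With a smaller exponent, polynomial accuracy already forces superlinear growth.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every large $n$, there are a uniform source on $n$ points of a Euclidean unit ball and a level $D\ge n^{-C}$ such that every coupling (1) with*

$$\mathbb E[d(X,Y)]\le D,\qquad I(X;Y)\le R(D,0)+n^{-C}$$

*has $|\mathcal Z|\ge n^{1.04}$.*

*Proof.* See Appendix E. The constant obtained there is large and has not been optimized.

## References

[1] A. K. Yadav, D. Song, Y. Shkel and A. Özgür, "Log-likelihood loss for semantic compression," arXiv:2601.16461, 2026.

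[2] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," *Proc. ICML*, 2019.

[3] A. Berman and N. Shaked-Monderer, *Completely Positive Matrices*. World Scientific, 2003.

[4] N. Shaked-Monderer, A. Berman, I. M. Bomze, F. Jarre and W. Schachinger, "New results on the cp rank and related properties of co(mpletely)positive matrices," arXiv:1305.0737, 2013.

[5] I. M. Bomze, W. Schachinger and R. Ullrich, "New lower bounds and asymptotics for the cp-rank," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[6] W. So and C. Xu, "When does cp-rank equal rank?" arXiv:1308.3193, 2013.

[7] D. Cartwright and M. Chan, "Three notions of tropical rank for symmetric matrices," arXiv:0912.1411, 2009.

[8] M. Kaykobad, "On nonnegative factorization of matrices," *Linear Algebra Appl.*, vol. 96, 1987.

[9] A. C. Yao, "On constructing minimum spanning trees in $k$-dimensional spaces and related problems," *SIAM J. Comput.*, vol. 11, 1982.

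[10] T. Kővári, V. T. Sós and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[11] U. Feige, M. Langberg and G. Schechtman, "Graphs with tiny vector chromatic numbers and huge chromatic numbers," *SIAM J. Comput.*, vol. 33, 2004.

[12] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[13] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.

[14] R. Sinkhorn, "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, 1967.

[15] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[16] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, vol. 10, 1963.

[17] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

## Appendix

### A. Proof of Theorem 1

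By Sinkhorn's theorem [14], for each $\lambda\ge0$ exactly one coupling $W_\lambda$ arises by positively rescaling the rows and columns of $V_\lambda$. As in [1], symmetry gives $W_\lambda=\Phi V_\lambda\Phi$ with $\Phi$ positive and diagonal. Let $D_\lambda$ be its distortion. Expanding the divergence shows that every coupling $W$ satisfies

$$I_W(X;Y)+\lambda\mathbb E_W[d]=I_{W_\lambda}(X;Y)+\lambda D_\lambda+D_{\rm KL}(W\|W_\lambda).\tag{2}$$

Hence $W_\lambda$ is the unique optimal coupling at distortion $D_\lambda$.

It is also the unique minimizer of the left side of (2) on a compact set, so it is continuous in $\lambda$. Different $\lambda$ give different ratios $W_\lambda(x,y)^2/(W_\lambda(x,x)W_\lambda(y,y))$ for $x\ne y$. By uniqueness, they give different $D_\lambda$. We have $D_0=D_{\max}$, and taking $Y=X$ in (2) gives $D_\lambda\le H(X)/\lambda$. Thus $\lambda\mapsto D_\lambda$ is a decreasing bijection from $(0,\infty)$ onto $(0,D_{\max})$. Let $\lambda(D)$ be its inverse.

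Formula (1) is a CP factorization with $|\mathcal Z|$ terms. Conversely, a factorization $W=\sum_kf_kf_k^\top$ gives (1) with $P_{X,Z}(x,k)=f_k(x)\sum_yf_k(y)$. Therefore

$$N(D)=\operatorname{cpr}(W_{\lambda(D)})=\operatorname{cpr}(V_{\lambda(D)})\ge\operatorname{rank}V_{\lambda(D)}=n.$$

*Proof for (i):* For increasing points on the line, all minors of $V_\lambda$ are positive [15]. Each entry of the Cholesky factor on or below the diagonal is such a minor divided by a positive number. Hence this factor is nonnegative. For a product alphabet, take the Kronecker product of these factors.

*Proof for (ii):* Write $V_\lambda$ as the Gram matrix of unit vectors in $\mathbb R^n$. Their pairwise inner products are at least $e^{-1/(2n)}\ge\sqrt{1-1/n}$. Rotate one of the vectors to $n^{-1/2}(1,\dots,1)$. By Cauchy–Schwarz, a unit vector with a negative coordinate has inner product less than $\sqrt{1-1/n}$ with it. All the vectors are therefore nonnegative. This is the argument of [6]. ∎

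### B. Proof of Theorem 2

A *star* $(a,S)$ has a center $a\in\mathcal X$, a set of leaves $S\subseteq\mathcal X\setminus\{a\}$, and the edges $\{a,b\}$ for $b\in S$. A *star partition* is a family of stars in which every pair of distinct points is an edge of exactly one star.

**Lemma 1.** *Let $\mathcal S$ be a star partition in which each point is the center of at most $\gamma$ stars. Let $A$ be symmetric and nonnegative, and let $\tau>0$. Suppose that for all $b,b'\in\mathcal X$, possibly equal,*

$$A(b,b)\ge2\gamma\tau,\qquad\sum_{(a,S)\in\mathcal S:\ b,b'\in S}A(a,b)A(a,b')\le\frac\tau2A(b,b').\tag{3}$$

*Then $A$ is CP and $\operatorname{cpr}(A)\le|\mathcal S|+n$.*

*Proof.* Consider weights $w(x,y)\in[0,A(x,y)]$ on unordered pairs of distinct points. For each star, define a vector $f$ by $f(a)=\sqrt\tau$, by $f(b)=w(a,b)/\sqrt\tau$ for $b\in S$, and by zero elsewhere. Let $G$ be the sum of the matrices $ff^\top$, and put

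$$Q_w(b,b')=\frac1\tau\sum_{(a,S):\ b,b'\in S}w(a,b)w(a,b').$$

By (3), $0\le Q_w\le A/2$ entrywise. Off the diagonal, $G=w+Q_w$.

The map $w\mapsto A-Q_w$, taken off the diagonal, sends the box of weights continuously into itself. By Brouwer's theorem it has a fixed point. For that choice of $w$, the matrices $G$ and $A$ agree off the diagonal. Also $G(b,b)\le\gamma\tau+Q_w(b,b)\le A(b,b)$. Thus $A-G$ is a nonnegative diagonal matrix, which needs at most $n$ more terms. ∎

We use the identity

$$V_\lambda(a,b)V_\lambda(a,b')=V_\lambda(b,b')\,e^{-2\lambda\langle b-a,\,b'-a\rangle}.\tag{4}$$

We also use that a spherical cap in $\mathbb R^m$ of angular radius $\theta\le\pi/2$ has normalized measure at least

$$\frac{v_{m-1}\sin^{m-1}\theta}{m\,v_m}\ge\frac{\sin^{m-1}\theta}{\sqrt{2\pi m}}.\tag{5}$$

This follows by comparing the cap with the flat disc that has the same boundary.

*Construction of the stars:* Let $\gamma$ be the least number of caps of radius $\pi/4-1/(4m)$ that cover the unit sphere. A maximal $1/2$-separated set of unit vectors shows that $\gamma\le5^m$.

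For a sharper bound we use the standard random covering argument (cf. [16]). Take a net of angular radius $1/(4m)$ with at most $(1+16m)^m$ points. By (5), a cap of radius $\pi/4-1/(2m)$ has measure at least a constant times $m^{-1/2}2^{-m/2}$. By the union bound, $O(m^{3/2}(\log m)2^{m/2})$ independent random caps of this radius cover the net with positive probability. Enlarging them by $1/(4m)$ covers the sphere, so

$$\gamma=O\big(m^{3/2}(\log m)\,2^{m/2}\big).\tag{6}$$

Order the points and the caps. If $a$ precedes $b$, put $b$ in the $j$th star centered at $a$, where $j$ indexes the first cap containing the direction of $b-a$. This gives a star partition with at most $\gamma n$ stars. Any leaves $b,b'$ of one star satisfy

$$\langle b-a,b'-a\rangle\ge c\,\|b-a\|\,\|b'-a\|,\qquad c=\sin\frac1{2m}\ge\frac1{3m}.\tag{7}$$

Rescale $\mathcal X$ so that $\lambda=1$ and write $V=V_1$. If $\lambda\delta^2\geq s$ before rescaling, the points are now at least $\sqrt s$ apart. By a volume comparison, at most $(2j+3)^m\le5^{jm}$ points lie within distance $(j+1)\sqrt s$ of a given point, for $j\ge1$. The product $\|b-a\|\,\|b'-a\|$ is at least the square of its smaller factor. Hence

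$$\sum_{a\notin\{b,b'\}}e^{-c\|b-a\|\,\|b'-a\|}\le\Sigma:=2\sum_{j\ge1}5^{jm}e^{-csj^2}<\infty.\tag{8}$$

The stars in the sum (3) have distinct centers, so (8) applies to that sum.

*Proof for (ii):* For $s=20m^2$ we have

$$\Sigma\le2\sum_{j\geq1}e^{-5mj}\le3e^{-5m}\le\frac1{4\gamma}.$$

By (4), (7) and (8), Lemma 1 applies with $A=V$ and $\tau=1/(2\gamma)$. Thus $\operatorname{cpr}(V)\le(\gamma+1)n$, and (6) completes the proof.

*Proof for (i):* We subtract from $V$ a sparse CP matrix so that the remainder satisfies (3). Set

$$\eta=\frac1{260\gamma(1+\Sigma)},\qquad T=\frac{\sqrt{m/s}}\eta,\qquad K=e^{mT^2/4},\qquad\epsilon=\frac\eta{K^2}.$$

Let $\omega$ be uniform on $[-T,T]^m$, and let $\xi\sim\mathcal N(0,I/8)$. Define

$$h(u)=\mathbb E\cos\langle\omega,u\rangle=\prod_{i=1}^m\frac{\sin Tu_i}{Tu_i},\qquad\phi(z)=\mathbb E\big[e^{\|\omega\|^2/4}\cos\langle2\omega,z\rangle\big].$$

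Then $h(0)=1$, and $|h(u)|\le\eta$ for $\|u\|\ge\sqrt s$. Also $|\phi|\le K$, and the Gaussian characteristic function gives $\mathbb E[\phi(\xi\pm u/2)]=h(u)$.

Choose $L=L(m,s)$ so large that

$$4\,\mathbb P(\|\xi\|>L/2)\le\epsilon\eta,\qquad e^{-cL\sqrt s}\le\epsilon^2\eta^2.$$

Let $F(z)=(1-\epsilon\phi(z))\mathbf 1\{\|z\|\le L\}$, which takes values in $[0,2]$. Define

$$f_z(x)=(4/\pi)^{m/4}e^{-2\|z-x\|^2}F(z-x),\qquad B=\int f_zf_z^\top\,dz.$$

The CP cone is closed, so $B$ is CP. Its entries vanish when $\|x-y\|>2L$. Counting the nonzero entries gives $\operatorname{cpr}(B)\le n(1+4L/\sqrt s)^m$.

Completing the square gives $B(x,y)=V(x,y)\psi(x-y)$, where

$$\psi(u)=\mathbb E\big[F(\xi-u/2)F(\xi+u/2)\big].$$

Without the indicator in $F$, this expectation would differ from $1-2\epsilon h(u)$ by at most $\epsilon^2K^2=\epsilon\eta$. The indicator can only decrease it, and does so by at most $\epsilon\eta$ when $\|u\|\le L$. Therefore:

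- $\psi(0)\le1-\epsilon$;
- $0\le\psi(u)\le1+3\epsilon\eta$ for $\|u\|\ge\sqrt s$;
- $\psi(u)\ge1-4\epsilon\eta$ for $\sqrt s\le\|u\|\le L$.

Put $A=V-(1-4\epsilon\eta)B$. These bounds give $A(b,b)\ge\epsilon$ and $\epsilon\eta V\le A\le V$ entrywise. They also give $A(x,y)\le8\epsilon\eta V(x,y)$ for $0<\|x-y\|\le L$.

Consider one term of the sum in (3). If both $\|b-a\|$ and $\|b'-a\|$ are at most $L$, then (4) and (7) bound the term by

$$64\epsilon^2\eta^2\,V(b,b')\,e^{-c\|b-a\|\,\|b'-a\|}.$$

Otherwise $\|b-a\|\,\|b'-a\|\ge L\sqrt s$, and the same bound holds with $e^{-cL\sqrt s}$ in place of $64\epsilon^2\eta^2$. By (8), the whole sum is at most

$$65\epsilon^2\eta^2\Sigma\,V(b,b')\le\frac{\epsilon^2\eta}{4\gamma}V(b,b')\le\frac\epsilon{4\gamma}A(b,b').$$

Lemma 1 applies with $\tau=\epsilon/(2\gamma)$. Hence

$$\operatorname{cpr}(V)\le\operatorname{cpr}(A)+\operatorname{cpr}(B)\le\big(\gamma+1+(1+4L/\sqrt s)^m\big)\,n.\qquad∎$$

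### C. Proof of Theorem 3

Let $M(r)$ be the number of unordered pairs of distinct points of $\mathcal X$ at distance at most $r$. Let $\alpha(\ell)$ be the largest size of a subset of $\mathcal X$ with diameter at most $\ell$.

Call $\mathcal X$ *generic* if its $\binom n2$ squared distances are linearly independent over $\mathbb Q$. Almost every $n$-tuple is generic. Indeed, a nontrivial combination $\sum c_{ij}\|x_i-x_j\|^2$ is a nonzero polynomial, because the coefficient of $x_{i1}x_{j1}$ is $-2c_{ij}$.

**Lemma 2.** *Fix $r$ with $M(r)\ge1$. Let $A$ be CP with $\frac12V_\lambda\le A\le2V_\lambda$ entrywise, and put $\epsilon=\log(4n^2)/\lambda$.*

*(a) With $\ell=\sqrt{2r^2+2\epsilon}$, we have $\operatorname{cpr}(A)\ge M(r)\big/\binom{\alpha(\ell)}2$.*

*(b) If $\mathcal X$ is generic and $\lambda$ is sufficiently large, then $\operatorname{cpr}(A)\ge M(r)/\alpha(\sqrt2\,r)$.*

*Proof.* Write $A=\sum_{k=1}^Nf_kf_k^\top$ with $N=\operatorname{cpr}(A)\le n^2$. Put $\beta_k(x)=-\lambda^{-1}\log(f_k(x)/\sqrt2)$, allowing the value $+\infty$. Since $f_k(x)f_k(y)\le2V_\lambda(x,y)$,

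$$\beta_k(x)+\beta_k(y)\ge d(x,y)\qquad\text{for all }x,y.\tag{9}$$

In particular, $\beta_k\ge0$.

Assign each pair counted by $M(r)$ to an index $k$ with $f_k(x)f_k(y)\ge A(x,y)/n^2$. Let $G_k$ be the graph of the pairs assigned to $k$, without isolated vertices. On its edges,

$$\beta_k(x)+\beta_k(y)\le d(x,y)+\epsilon.\tag{10}$$

Thus $\beta_k\le r^2+\epsilon$ on the vertices of $G_k$. By (9), these vertices form a set of diameter at most $\ell$. This proves (a).

For (b), note that $\alpha(\ell)=\alpha(\sqrt2\,r)$ for small $\epsilon$, since $\mathcal X$ is finite. It remains to show that $G_k$ has no more edges than vertices.

If a graph on $\mathcal X$ has more edges than vertices, the incidence vectors of its edges are linearly dependent over $\mathbb Q$. For each of the finitely many such graphs, fix a nonzero dependence $(c_{xy})$. If $G_k$ were one of these graphs, then $\sum c_{xy}(\beta_k(x)+\beta_k(y))=0$. By (9) and (10),

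$$\Big|\sum c_{xy}\,d(x,y)\Big|\le\epsilon\sum|c_{xy}|.$$

The left side is positive by genericity and does not depend on $\lambda$. This is impossible for large $\lambda$. ∎

Now take a generic perturbation of the grid and let $r=\sqrt q$. All but $o(n)$ grid points are at distance at least $r$ from the boundary of $[1,q]^m$. Each of these has $(1+o(1))v_mr^m$ grid points within distance $r-1$. Hence

$$M(r)\ge(\tfrac12-o(1))\,n\,v_mr^m.$$

Given a subset of $\mathcal X$ of diameter at most $\sqrt2\,r$, center a unit cube at each of the corresponding grid points. The union of these cubes has diameter at most $\sqrt2\,r+1+\sqrt m$. By the isodiametric inequality, a set has volume at most that of a ball with the same diameter. Therefore

$$\alpha(\sqrt2\,r)\le(1+o(1))\,v_mr^m\,2^{-m/2}.$$

Lemma 2(b) with $A=V_\lambda$, together with Theorem 1, completes the proof. ∎

### D. Proof of Theorem 4

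*Proof for (i):* Call a star *acute* if $\langle b-a,b'-a\rangle>0$ for all its leaves $b,b'$. We claim that a graph $G$ on $\mathcal X$ with $E\ge1$ edges contains an acute star with at least $E/n^{3/2}$ leaves.

Let $k$ be the largest number of leaves of an acute star in $G$. Call $(a,\{b,b'\})$ *bad* if $b,b'$ are distinct neighbors of $a$ and $\langle b-a,b'-a\rangle\le0$. If $a$ has degree $d_a$, the bad pairs at $a$ form a graph on $d_a$ vertices with independence number at most $k$. By Turán's theorem, there are at least $d_a^2/(2k)-d_a/2$ of them. By convexity, there are at least $2E^2/(nk)-E$ bad triples in total.

Next fix $\{b,b'\}$ and translate so that $b=v$ and $b'=-v$. The centers $a$ of bad triples with this pair satisfy $\|a\|\le\|v\|$. Split them into sets $S$ and $S'$ so that:

- $\langle a,v\rangle\le0$ on $S$ and $\langle a,v\rangle\ge0$ on $S'$;
- neither set contains two nonzero opposite points of $v^\perp$.

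For $a,a'\in S$,

$$\langle a-v,a'-v\rangle=\big(\langle a,a'\rangle+\|v\|^2\big)-\langle a,v\rangle-\langle a',v\rangle\ge0.$$

Equality would force $a'=-a$, $\|a\|=\|v\|$ and $a\perp v$, which we excluded. Thus $(b,S)$ is an acute star in $G$. The same holds for $(b',S')$. Each pair therefore lies in at most $2k$ bad triples.

Comparing the two counts gives $2E^2/(nk)-E\le kn^2$. With $u=E/k$, this reads $u(2u-n)\le n^3$. Hence $u\le n^{3/2}$, which proves the claim.

Starting from the complete graph, repeatedly remove the edges of a largest acute star. Each step removes at least a fraction $n^{-3/2}$ of the remaining edges. We obtain a partition into at most $2n^{3/2}\log n+1$ acute stars.

Apply Lemma 1 with $A=V_\lambda$, $\gamma=n$ and $\tau=1/(2n)$. By (4), condition (3) holds for all large $\lambda$, because the finitely many inner products involved are positive. This proves (i).

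For part (ii) we construct alphabets with many close pairs and no large subset of small diameter.

**Lemma 3.** *Fix $\rho\in(\frac12,1)$, $t,\sigma\in(0,1)$ and $Q>(1-\rho^2)^{-1}$. Put $r^2=2(1-\rho)$ and $\ell^2=2t(1+\sigma)$. For large $n$ and $m=\lceil2\log n/\log Q\rceil$, there is a generic $n$-point subset of the unit ball of $\mathbb R^m$ with*

$$M(r)\ge m^{-O(1)}\,n\,\big(Q(1-\rho^2)\big)^{m/2},\qquad\alpha(\ell)\le m^{O(1)}\max\Big\{Qt,\frac1{1-\sigma^2}\Big\}^{m/2}.$$

*Proof.* Let $X_1,\dots,X_n$ be independent with the uniform law $\nu$ on the unit ball. They are generic almost surely. Note that $Q^{(m-1)/2}<n\le Q^{m/2}$.

*Close pairs.* Suppose two points have norms $a,b\in[2\rho-1,1]$ and make an angle with cosine at least $\rho$. Their squared distance is at most $a^2+b^2-2\rho ab$. This function is convex, and checking the four corners shows that it is at most $r^2$.

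A sample point has norm below $2\rho-1$ with probability $o(1)$. By (5), a given pair is therefore within distance $r$ with probability $p_1\ge(1-\rho^2)^{m/2}/(4\sqrt m)$. Since $M(r)\le\binom n2$ and $\mathbb E[M(r)]=\binom n2p_1$,

$$\mathbb P\Big(M(r)\ge\frac{p_1}2\binom n2\Big)\ge\frac{p_1}2>\frac1{n+1}\tag{11}$$

for large $n$. The last step uses $Q(1-\rho^2)>1$.

*Distant pairs in sets of large measure.* Take two independent uniform points in a ball of radius $\sqrt t$ centered at the origin. With probability bounded away from zero, both squared norms are at least $t(1-1/m)$. If in addition the cosine of their angle is at most $-\sigma-3/m$, their distance exceeds $\ell$. By (5), the distance therefore exceeds $\ell$ with probability at least

$$p:=c_\sigma\,m^{-1/2}(1-\sigma^2)^{m/2}$$

for some constant $c_\sigma>0$. This probability only increases with the radius.

By the Riesz rearrangement inequality [17, Theorem 3.7], among sets of a given volume a ball maximizes the measure of pairs at distance at most $\ell$. Put $\mu=t^{m/2}$. Every measurable subset $U$ of the unit ball with $\nu(U)\ge\mu$ then satisfies

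$$(\nu\otimes\nu)\{(x,y)\in U^2:\|x-y\|>\ell\}\ge p\,\nu(U)^2.\tag{12}$$

Define

$$U^-=\Big\{x\in U:\ \nu\{y\in U:\|x-y\|>\ell\}<\tfrac p2\nu(U)\Big\}.$$

If $\nu(U)\ge2\mu$, then $\nu(U^-)\le\nu(U)/2$. Otherwise (12), applied to $U^-$, would contradict the definition of $U^-$.

*Subsets of small diameter.* Let $S$ be a subset of the sample with diameter at most $\ell$. Start with $U$ equal to the unit ball, and repeat the following step while $\nu(U)\ge2\mu$:

- If $S\subseteq U^-$, replace $U$ by $U^-$ and record the symbol $0$.
- Otherwise choose $X_i\in S\setminus U^-$, replace $U$ by $\{y\in U:\|y-X_i\|\le\ell\}$, and record $i$.

Each step preserves $S\subseteq U$ and multiplies $\nu(U)$ by at most $1-p/2$. The process stops within $k=\lceil(2/p)\log(1/\mu)\rceil$ steps. There are thus at most $(n+1)^{k+1}$ possible records.

For a fixed record, the final set $U$ depends only on the sample points named in the record. Condition on those points. If $\nu(U)<2\mu$, the probability that $U$ contains at least $j$ of the other sample points is at most

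$$\binom nj(2\mu)^j\le2^{-j}\qquad\text{for }j\ge4en\mu.$$

Take $j=\lceil4en\mu+(k+2)\log_2(n+1)\rceil$. By the union bound, with probability at least $1-1/(n+1)$,

$$\alpha(\ell)\le j+k\le m^{O(1)}(n\mu+1/p).$$

By (11), this bound and the bound on $M(r)$ hold together with positive probability. ∎

*Proof for (ii):* Apply Lemma 3 with $Q=9/2$, $\rho=\sigma=2/3$ and $t=2/5$. Then

$$\ell^2=\tfrac43=2r^2,\qquad Q(1-\rho^2)=\tfrac52,\qquad Qt=\frac1{1-\sigma^2}=\tfrac95.$$

For all large $\lambda$, Lemma 2(b) gives

$$\operatorname{cpr}(V_\lambda)\ge m^{-O(1)}\,n\,(25/18)^{m/2}\ge n^{1+\log(25/18)/\log(9/2)-o(1)}.$$

The exponent tends to $1.2184\ldots$, and Theorem 1 completes the proof. ∎

### E. Proof of Theorem 5

Apply Lemma 3 with $Q=7.5$, $\rho=0.9$, $t=0.152$ and $\sigma=1/3$. Then

$$r^2=0.2,\qquad\ell^2>0.405,\qquad Q(1-\rho^2)=1.425,\qquad\max\Big\{Qt,\frac1{1-\sigma^2}\Big\}=1.14.$$

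Let $P_X$ be uniform, $\lambda=1000\log n$ and $D=D_\lambda$. For large $n$, the quantity $\epsilon$ in Lemma 2 satisfies $2r^2+2\epsilon\le\ell^2$. By Lemma 2(a), every CP matrix $A$ with $\frac12V_\lambda\le A\le2V_\lambda$ has

$$\operatorname{cpr}(A)\ge m^{-O(1)}\,n\,(1.425/1.14^2)^{m/2}\ge n^{1.045-o(1)}.\tag{13}$$

Write $W_\lambda=\Phi V_\lambda\Phi$. The diagonal entries of $W_\lambda$ give $\Phi(x,x)\le1$. The row sums then give $1/n\le n\Phi(x,x)$. Every entry of $W_\lambda$ is therefore at least

$$w:=n^{-4}e^{-4\lambda}=n^{-4004}.$$

Since $\alpha(\ell)<n$, some pair of points is more than $\ell$ apart. Hence $D\ge0.4w$.

Suppose that a coupling $W$ of the form (1) has distortion at most $D$ and mutual information at most $R(D,0)+w^2/2$. By (2), $D_{\rm KL}(W\|W_\lambda)\le w^2/2$. Pinsker's inequality gives $|W-W_\lambda|\le w/2$ entrywise. Thus $A=\Phi^{-1}W\Phi^{-1}$ lies entrywise between $\frac12V_\lambda$ and $2V_\lambda$, and $\operatorname{cpr}(A)\le|\mathcal Z|$. By (13), $|\mathcal Z|\ge n^{1.04}$ for large $n$. The theorem follows with $C=8009$. ∎
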